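# A SHORT PROOF OF VALIDITY AND OPTIMAL ORDER FOR THE GAP-FREE MIXTURE TEST UNDER THE 2PL MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A classification test must place an examinee above or below a cutoff without knowing the distance $\delta$ between them. Anonymous (2026) showed that a dyadic mixture of likelihood ratios controls both directional errors and, with cutoff-centered items, stops after $O(\delta^{-2}\log\log(1/\delta))$ responses on average. We give a shorter proof of that theorem for the same algorithm, with the same constants. Writing the log-likelihood ratio as an integral reduces the drift estimate to one line. One pathwise bound then handles both truncation and overshoot, for every nonzero gap. The original optimality claim relies on a deep theorem of Farrell. We replace that dependence with an elementary proof that keeps Farrell's constant and allows adaptive item selection.

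## 1 INTRODUCTION

Computerized classification testing (CCT) presents items one at a time until the responses justify a pass or fail decision. The traditional stopping rule, due to Wald (1945), compares two fixed abilities and leaves the examinees between them without an error guarantee. Anonymous (2026), called *the source paper* below, removes this region for the two-parameter logistic (2PL) model by mixing over alternatives at all dyadic scales.

Its main result, Theorem 4.2, establishes validity and an explicit mean stopping bound. The proof of the bound recodes the responses, estimates two hyperbolic functions, and bounds the crossing time of an auxiliary random walk. It then transfers that bound to the truncated algorithm and treats large gaps separately. Optimality of the order is deduced from Farrell (1964), whose theorem is quoted without proof.

This note provides:

- a proof of the complete Theorem 4.2 from two elementary identities, with no hyperbolic estimates, auxiliary crossing time, or case distinction on the gap;
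- a short proof of the lower bound with its constant $8q$, which removes the dependence on Farrell's theorem; and
- extensions of both bounds to heterogeneous, adaptively selected items, which follow because neither proof uses identically distributed responses.

The closest precedent for the upper bound is the source paper, and we keep its classical plan of following one well-chosen component. For the lower bound it is Chen & Li (2015), from whom we take the idea of comparing disjoint windows of stopping times. Appendix A identifies what is inherited and what is removed.

The testing procedure is the source paper's, and the i.i.d. lower bound is Farrell's. Our contribution is the proofs and the two extensions. All statements assume a correctly specified model with known item parameters.

## 2 Problem Setup

We first fix the model and record the two identities on which the proofs rest.

Let $\sigma(y)=(1+e^{-y})^{-1}$. An examinee of ability $\theta$ answers item $j$ correctly with probability $p_j(\theta)=\sigma(a_j(\theta-b_j))$, where $a_j>0$. The history $\mathcal F_t$ contains the first $t$ items and responses, together with any random seed, whose law does not depend on $\theta$. An item policy is *predictable* if $j_t$ is $\mathcal F_{t-1}$-measurable. For a cutoff $\theta_c$, put

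$$\delta=|\theta-\theta_c|,\qquad z_t=a_{j_t}(\theta_c-b_{j_t}),\qquad \lambda_t=a_{j_t}(\theta-\theta_c),$$

so that $Y_t\mid\mathcal F_{t-1}\sim\mathrm{Bern}(\sigma(z_t+\lambda_t))$.

A rule has a stopping time $\tau\le\infty$. When $\tau$ is finite, it outputs $D=H_0$ (fail) or $D=H_1$ (pass). Set $s_0=-1$ and $s_1=1$, and fix $\alpha_0,\alpha_1>0$ with $\alpha_0+\alpha_1<1$. The rule is *valid* if, for $\beta\in\{0,1\}$,

$$\Pr_\theta(D=H_\beta)\le\alpha_\beta\qquad\text{whenever } s_\beta(\theta-\theta_c)\le0. \tag{1}$$

**The likelihood ratio as an integral.** Shifting the cutoff log odds from $z_t$ to $z_t+v$ gives the one-step likelihood ratio

$$L_t(v)=e^{vY_t}\,\frac{1+e^{z_t}}{1+e^{z_t+v}}=\frac{1+(e^v-1)Y_t}{1+(e^v-1)\sigma(z_t)}. \tag{2}$$

Since $L_t(0)=1$, differentiating the logarithm of the first expression shows that

$$\log L_t(v)=\int_0^v\big(Y_t-\sigma(z_t+y)\big)\,dy. \tag{3}$$

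**Stopped sums.** For integrable variables $\xi_t$ and a bounded stopping time $T$,

$$\mathbb E\sum_{t=1}^T\xi_t=\mathbb E\sum_{t=1}^T\mathbb E[\xi_t\mid\mathcal F_{t-1}]. \tag{4}$$

This form of Wald's identity holds term by term, because $\{T\ge t\}\in\mathcal F_{t-1}$.

## 3 The multiscale mixture CCT

We now recall the source paper's procedure and state its theorem. For $k\ge0$, let $u_k=2^{-k}$ and $w_k=6/(\pi^2(k+1)^2)$, so that the weights sum to one. With $K_t=4+\lceil\log_2(t+1)\rceil$, define

$$R_{\beta,k,t}=\prod_{i=1}^tL_i(s_\beta u_k),\qquad M_{\beta,t}=\sum_{k=0}^\infty w_kR_{\beta,k,t},\qquad P_{\beta,t}=\sum_{k=0}^{K_t}w_kR_{\beta,k,t}. \tag{5}$$

The truncated rule, Algorithm 2 of the source paper, stops at the first time $\tau_{\rm tr}\ge1$ at which $P_{\beta,t}\ge1/\alpha_\beta$ for some $\beta$. It outputs $H_\beta$ for a side that has crossed. How ties are resolved plays no role below. The ideal rule uses $M_{\beta,t}$ instead and stops at $\tau_\infty$. Since $P_{\beta,t}\le M_{\beta,t}$, we have $\tau_\infty\le\tau_{\rm tr}$.

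**Theorem 3.1 (Validity and mean stopping time; Anonymous, 2026, Theorem 4.2).** *Both rules satisfy (1) under every predictable item policy. Suppose further that items are in unlimited supply and all have $b_j=\theta_c$ and $a_j=a$. Let $\lambda=a(\theta-\theta_c)\ne0$, choose $\beta$ with $s_\beta\lambda>0$, and put $x=\min(|\lambda|,1)$. Then*

$$\mathbb E_\theta\tau_\infty\le\mathbb E_\theta\tau_{\rm tr}\le\frac{16}{x^2}\left[\log\frac1{\alpha_\beta}+\log\frac{\pi^2}6+2\log\Big(2+\log_2\frac1x\Big)+\frac12\right]. \tag{6}$$

*In particular, both means are finite for every $\lambda\neq0$ and are $O(\lambda^{-2}\log\log(1/|\lambda|))$ as $\lambda\to0$.*

For $|\lambda|\le1$, this is exactly inequality (13) of the source paper. For $|\lambda|>1$, it makes the original finiteness statement explicit.

**Proof idea and interpretation.** By (2), no component grows in expectation when the examinee is on the other side of the cutoff, which gives validity. By (3), the drift of a correctly directed log component is the area between the logistic curve and a horizontal line. For a scale in $(x/2,x]$, that region contains a trapezoid of area $x^2/16$. The log component stays below a fixed ceiling until the test stops, so the mean test length is at most the ceiling divided by the drift. Appendix B.1 gives the full proof.

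The argument needs only a lower bound on the slope of the logistic curve, so it also covers unequal items.

**Corollary 3.2 (Heterogeneous items).** *Suppose a predictable policy draws from an unlimited supply of items with $a_j\ge a_{\min}>0$ and $|a_j(\theta_c-b_j)|\le z_{\max}$. Let $s_\beta(\theta-\theta_c)>0$, $x=\min(a_{\min}\delta,1)$, and $\rho=\sigma'(z_{\max}+1)$. Then (6) holds with $16$ replaced by $8/(3\rho)$ and the final $1/2$ replaced by $1$.*

We next show that the order in these bounds cannot be improved.

## 4 The worst-scale lower bound

Write $I^\star=\sup_j a_j^2p_j(\theta_c)(1-p_j(\theta_c))$ for the supremum of the item Fisher information at the cutoff.

**Theorem 4.1 (Farrell's bound under predictable item selection).** *Suppose $a_j\le a_{\max}<\infty$ for all items. For any predictable policy and any stopping time $\tau$, put $q=\Pr_{\theta_c}(\tau=\infty)$. Then, for each choice of sign,*

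$$\limsup_{\delta\downarrow0}\frac{\delta^2\,\mathbb E_{\theta_c\pm\delta}\,\tau}{\log\log(1/\delta)}\ge\frac{2q}{I^\star}. \tag{7}$$

Applying (1) at the cutoff shows that every valid rule has $q\ge1-\alpha_0-\alpha_1>0$. For identical centered items, $I^\star=a^2/4$ and the right side is $8q/a^2$. This recovers Corollary B.13 of the source paper and shows that (6) has the optimal worst-scale order. The adaptive case supplies the extension that the source paper leaves open at the end of its Appendix B.7.

**Proof idea and interpretation.** Assign to a rapidly decreasing sequence of gaps a sequence of disjoint time windows. Before the $r$th window, the $r$th gap is almost indistinguishable from zero, so the test is still running with probability at least $q-o(1)$. A fast test must therefore stop inside that window with about this probability. At the cutoff, however, the $r$th window has probability at most $1/r$ for infinitely many $r$. Raising a probability from $1/r$ to $q$ requires about $q\log r$ units of information. Appendix B.2 gives the details.

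## 5 Conclusion

One integral formula accounts for both sides of the optimality result. A lower bound on the logistic slope limits the length of the mixture test, and an upper bound on the slope limits the information available to any test. The leading constants in (6) and (7) still differ, and we do not address finite banks or uncertain item calibration.

## AI use statement

This note was written by an AI system. Its proofs have not been refereed or formally verified.

## A Related work

This appendix compares the proofs first with those of the source paper and then with the wider literature.

### A.1 The original proof

| Task | Source paper | This note |
|---|---|---|
| Validity | Lemma B.1, conditional limits of mixtures, and Ville's inequality | Read the mean from (2), stop each component, and sum |
| Drift | Recoding to $\pm1$, estimates of $\tanh$ and $\log\cosh$, and a polynomial bound (Lemma B.7) | Integrate a linear function in (8) |
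| Overshoot and truncation | An auxiliary crossing time, Lemma B.9, and a proof that inactive components cannot cross | One ceiling, (9), up to the actual stopping time |
| Range of gaps | Small and large gaps separately, each followed by reflection | One calculation |
| Optimality | Farrell's theorem, quoted and specialized | Direct proof in Appendix B.2 |

We retain the source paper's choice of dyadic scale and its observation that a small-scale component grows slowly. Both are rederived below.

### A.2 Mixture tests

Mixture tests and their expected sample sizes go back to Robbins (1970) and Robbins & Siegmund (1974). Our validity argument is the usual stopping proof of the inequality of Ville (1939), applied componentwise. Grünwald & Koolen (2026) treat the passage from a boundary null to a half-line in general. Formula (3) is the standard exponential-family score identity, and the slope bound in (8) expresses strong convexity of the log-partition function. Orabona (2026) also combines drift with bounded stopping, obtaining sharp asymptotics for continuous priors.

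### A.3 Iterated-logarithm lower bounds

Farrell (1964) proved the i.i.d. bound with the constant used here. Chen & Li (2015) gave a much simpler information-theoretic proof of its order, with a small universal constant. Agrawal et al. (2026) extend the order bound to general i.i.d. composite hypotheses. Orabona (2026, Theorem 5) uses Fano's inequality to obtain a sharp constant as the error level tends to zero.

Our proof combines disjoint windows with the standard change-of-measure inequality (see Kaufmann et al., 2016, Lemma 1). Spacing the windows factorially makes the losses at both ends vanish. This preserves Farrell's constant, including the factor $q$, at fixed error levels.

## B Proofs

**Roadmap.** Appendix B.1 proves Theorem 3.1 and its corollary from (2)–(4). Appendix B.2 proves Theorem 4.1 and is independent of Appendix B.1.

### B.1 Validity and mean stopping time

*Proof of Theorem 3.1.* **Validity.** Let $\tau$ be either stopping time, suppose $s_\beta(\theta-\theta_c)\le0$, and put $v=s_\beta u_k$. Since $v\lambda_t\le0$ and $\sigma$ is increasing, (2) gives

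$$\mathbb E_\theta[L_t(v)\mid\mathcal F_{t-1}]=\frac{1+(e^v-1)\sigma(z_t+\lambda_t)}{1+(e^v-1)\sigma(z_t)}\le1.$$

Applying (4) to the increments of $R_{\beta,k,t}$ yields $\mathbb E_\theta R_{\beta,k,\tau\wedge n}\le1$. Summing with weights $w_k$ gives $\mathbb E_\theta M_{\beta,\tau\wedge n}\le1$. For either rule, deciding $H_\beta$ by time $n$ forces $M_{\beta,\tau\wedge n}\ge1/\alpha_\beta$, which has probability at most $\alpha_\beta$ by Markov's inequality. Letting $n\to\infty$ proves (1).

**Drift.** Now $z_t=0$. Take $k=\lceil\log_2(1/x)\rceil$, so that $u=2^{-k}\in(x/2,x]$, and put $Z_t=\log R_{\beta,k,t}$. The indicator $B_t=\mathbf 1\{Y_t=\beta\}$ has conditional mean $\sigma(|\lambda|)\ge\sigma(x)$. By (3) and $\sigma(-y)=1-\sigma(y)$,

$$Z_t-Z_{t-1}=\int_0^u\big(B_t-\sigma(y)\big)\,dy\le\frac u2.$$

On $[0,1]$ we have $\sigma'(y)=1/(2+e^y+e^{-y})\ge1/6$. Hence

$$\mathbb E_\theta[Z_t-Z_{t-1}\mid\mathcal F_{t-1}]\ge\int_0^u\big(\sigma(x)-\sigma(y)\big)\,dy\ge\int_0^{x/2}\frac{x-y}6\,dy=\frac{x^2}{16}. \tag{8}$$

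**Ceiling.** Put $h=\log(1/(\alpha_\beta w_k))>0$. We claim that

$$Z_t\le h+\tfrac12\qquad\text{for every integer }0\le t\le\tau_{\rm tr}. \tag{9}$$

If $t\le2^k$, then $Z_t\le tu/2\le1/2$. If $t>2^k$, then $K_{t-1}\ge\log_2t>k$. Because the rule did not stop at time $t-1$, we get $w_ke^{Z_{t-1}}\le P_{\beta,t-1}<1/\alpha_\beta$. Thus $Z_{t-1}<h$, and one more step adds at most $1/2$.

Combining (4), (8), and (9),

$$\frac{x^2}{16}\,\mathbb E_\theta[\tau_{\rm tr}\wedge n]\le\mathbb E_\theta Z_{\tau_{\rm tr}\wedge n}\le h+\frac12.$$

Let $n\to\infty$. Since $h=\log(1/\alpha_\beta)+\log(\pi^2/6)+2\log(k+1)$ and $k+1<2+\log_2(1/x)$, this proves (6). □

*Proof of Corollary 3.2.* Define $k,u,Z_t,B_t,h$ as above. Now $B_t$ has conditional mean $\sigma(s_\beta z_t+|\lambda_t|)\ge\sigma(s_\beta z_t+x)$, and

$$Z_t-Z_{t-1}=\int_0^u\big(B_t-\sigma(s_\beta z_t+y)\big)\,dy\le u.$$

For $0\le y\le1$ we have $\sigma'(s_\beta z_t+y)\ge\rho$. The drift bound in (8) therefore becomes $3\rho x^2/8$, and the ceiling in (9) becomes $h+1$. The last step is unchanged. □

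### B.2 The lower bound by disjoint windows

Let $\mathrm{kl}(p,p')=p\log\frac p{p'}+(1-p)\log\frac{1-p}{1-p'}$, with the usual endpoint conventions. We use two elementary inequalities:

$$\mathrm{kl}(p,p')\ge2(p-p')^2,\qquad \mathrm{kl}(p,p')\ge p\log r-\log2\quad\text{if }p'\le1/r. \tag{10}$$

The first is Pinsker's inequality. The second holds because binary entropy is at most $\log2$.

*Proof of Theorem 4.1.* **Change of measure.** Let $T$ be a bounded stopping time and $E\in\mathcal F_T$. Item choice does not involve $\theta$, so the density of $\Pr_\theta$ with respect to $\Pr_{\theta_c}$ on $\mathcal F_T$ is $\Lambda=\prod_{t\le T}L_t(\lambda_t)$. Since $|(\log\sigma')'|=|1-2\sigma|\le1$, the slope of $\sigma$ between $z_t$ and $z_t+\lambda_t$ is at most $e^{|\lambda_t|}\sigma'(z_t)$. By (3),

$$\mathbb E_\theta[\log L_t(\lambda_t)\mid\mathcal F_{t-1}]=\int_0^{\lambda_t}\big(\sigma(z_t+\lambda_t)-\sigma(z_t+y)\big)\,dy\le\frac{\lambda_t^2}2e^{|\lambda_t|}\sigma'(z_t)\le\kappa(\delta)\delta^2,$$

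where $\kappa(\delta)=I^\star e^{a_{\max}\delta}/2$. Because $\mathbb E_\theta[\mathbf 1_E/\Lambda]=\Pr_{\theta_c}(E)$, Jensen's inequality gives

$$\mathbb E_\theta[\mathbf 1_E\log\Lambda]\ge\Pr_\theta(E)\log\frac{\Pr_\theta(E)}{\Pr_{\theta_c}(E)}.$$

Adding the same inequality for the complement of $E$ and using (4), we obtain

$$\mathrm{kl}\big(\Pr_\theta(E),\Pr_{\theta_c}(E)\big)\le\mathbb E_\theta\log\Lambda\le\kappa(\delta)\,\delta^2\,\mathbb E_\theta T. \tag{11}$$

**Windows.** Fix a sign, and let $n_r=(r!)^2$. For $r\ge2$, set

$$\delta_r=\frac{\sqrt r}{r!},\qquad \theta_r=\theta_c\pm\delta_r,\qquad E_r=\{n_{r-1}<\tau\le n_r\}.$$

Then $\delta_r^2n_{r-1}=1/r$ and $\delta_r^2n_r=r$. Write $\kappa_r=\kappa(\delta_r)$ and $m_r=\delta_r^2\,\mathbb E_{\theta_r}\tau$. If $m_r=\infty$ infinitely often, (7) is immediate, so assume that $m_r$ is finite for all large $r$.

Apply (11) with $T=n_{r-1}$ to the event $\{\tau>n_{r-1}\}$, whose probability at the cutoff is at least $q$. The first inequality in (10) gives $\Pr_{\theta_r}(\tau>n_{r-1})\ge q-\sqrt{\kappa_r/(2r)}$. Markov's inequality gives $\Pr_{\theta_r}(\tau>n_r)\le m_r/r$. Therefore

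$$\Pr_{\theta_r}(E_r)\ge q-\sqrt{\frac{\kappa_r}{2r}}-\frac{m_r}r. \tag{12}$$

The events $E_r$ are disjoint and $\sum_r1/r$ diverges, so $\Pr_{\theta_c}(E_r)\le1/r$ for infinitely many $r$. For these $r$, apply (11) with $T=\tau\wedge n_r$ to $E_r\in\mathcal F_T$. The second inequality in (10) gives $\kappa_rm_r\ge\Pr_{\theta_r}(E_r)\log r-\log2$. Substituting (12) and rearranging,

$$\Big(\kappa_r+\frac{\log r}r\Big)\frac{m_r}{\log r}\ge q-\sqrt{\frac{\kappa_r}{2r}}-\frac{\log2}{\log r}.$$

Finally, $\kappa_r\to I^\star/2$. Also $\log(1/\delta_r)\sim r\log r$, so $\log\log(1/\delta_r)\sim\log r$. Letting $r\to\infty$ along the chosen indices proves (7). □
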